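\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\diver}{\nabla\!\cdot\!}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ex}{\widehat{\mathcal E}}
\newcommand{\G}{\mathcal G}
\newcommand{\dph}{\delta_{\mathrm{phys}}}
\newcommand{\esc}{\varepsilon_{\mathrm{score}}}
\newcommand{\eph}{\varepsilon_{\mathrm{phys}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Wasserstein Certificate for a Neural Particle Method for the Spatially Homogeneous Landau Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
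The master certificate of Kim, Son, Kim and Lee bounds the $W_1$ error of a neural particle method for the Landau equation by $C(\esc+\eph+N^{-1/2})^{1/2}$. We prove this theorem, under its original hypotheses, in one paragraph. The proof also exposes a defect of the statement: its sampling hypothesis forces the particle number $N$ to be bounded. We therefore give a second short proof, valid for every $N$, which does not need that hypothesis. It applies to regularized Landau kernels once the comparison class in the score-matching excess risk, originally left unspecified, is taken large enough. This proof tests the excess risk against one explicit vector field and applies Gr\"onwall's inequality once. It yields a pathwise estimate in $W_2$. An example shows that some condition on the comparison class is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

The spatially homogeneous Landau equation can be written as a continuity equation for the velocity density $\tilde f_t$, driven by the score $\tilde s_t=\nabla\log\tilde f_t$:
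\begin{equation}\label{eq:landau}
\partial_t\tilde f_t+\diver\bigl(\tilde f_t\,U[\tilde s_t,\tilde f_t]\bigr)=0,
\qquad
U[s,\nu](v):=-\int A(v-v^*)\bigl(s(v)-s(v^*)\bigr)\,\nu(\dd v^*).
\end{equation}
Here $A$ is a regularization of the kernel $C_\gamma|z|^\gamma(|z|^2I-z\otimes z)$. A score-based particle method replaces $\tilde f_t$ by an empirical measure $f^N_t$, and $\tilde s_t$ by a field fitted to the particles with Hyv\"arinen's loss \cite{Hyv}. The question is whether small training losses force $f_t^N$ to be close to $\tilde f_t$.

\paragraph{Background.}
Such methods were introduced for the Landau equation by Huang and Wang \cite{HW} and by Ilin, Hu and Wang \cite{IHW}. These works, and later \cite{Ilin}, control a relative entropy by a score error, so they concern densities rather than finitely many particles. Kim, Lee and Son \cite{KLS} analyze a different particle scheme, whose score minimizes the empirical loss with a Hilbert-space penalty.

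\paragraph{The Master Certificate.}
Kim, Son, Kim and Lee \cite{KSKL} learn the score and the particle trajectories together. Their main result \cite[Theorem~5]{KSKL} is
\begin{equation}\label{eq:master}
\E\,W_1(f^N_t,\tilde f_t)\le C(T)\bigl(\esc+\eph+N^{-1/2}\bigr)^{1/2},\qquad 0\le t\le T,
\end{equation}
where $\esc$ bounds the excess risk of implicit score matching and $\eph$ bounds the residual of the particle equations. Their argument, the only one we know of, passes through three lemmas and four intermediate theorems. It bounds the \emph{square} of the score error by the \emph{first power} of a Wasserstein distance. For the mean-squared trajectory error $y$, this leads to
\[
y(t)\le C\bigl(\esc+\eph+N^{-1/2}\bigr)+C\int_0^t y(r)^{1/2}\,\dd r .
\]
The integral is then absorbed into the left-hand side. That step is not valid, since $y(t)=ct^2$ satisfies the inequality for small $c$ even when the first term is zero.

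\paragraph{A One-Sided Estimate.}
We avoid estimating the size of the score error $u$. When the trajectory error $e$ is measured with the inverse of the diffusion matrix, the leading term in its evolution is the average of $-2\,e\cdot u$. Only an upper bound for this term is needed, and one competitor in the score-matching problem provides it.

The ingredients have known sources. The coupling is Dobrushin's \cite{Dob}. The inverse diffusion matrix is the natural transport metric for diffusions with variable coefficients \cite{Lis}. The positivity of $A*\tilde f_t$ and the integration by parts in the nonlocal term appear in \cite{HW}. The Helmholtz decomposition of a score error is used for diffusion models in \cite{KTV}. Our competitor is built from the solution of a Stein equation, as in \cite{GM}; see \cite{Barp} for the link between Stein's method and score matching.

\paragraph{Contributions.}
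\begin{itemize}
\item \textbf{The theorem as stated.} Theorem~\ref{thm:master}(a) is \cite[Theorem~5]{KSKL}, with no added hypothesis. It holds for a degenerate reason: by the classical lower bound for random matching, its sampling hypothesis forces $N$ to be bounded.
\item \textbf{The same bound for every $N$.} Theorem~\ref{thm:master}(b) replaces the sampling hypothesis by Assumption~\ref{ass:class}, which specifies the comparison class and records a positivity property of Landau kernels. Its proof rests on two short lemmas.
\item \textbf{The role of the comparison class.} Proposition~\ref{prop:example} shows that the properties of this class used in \cite{KSKL} do not imply \eqref{eq:master} for all $N$.
\end{itemize}
No result of \cite{KSKL} is used.

\paragraph{Organization.}
Section~\ref{sec:form} fixes the setting. Section~\ref{sec:stab} lists the assumptions and differentiates the trajectory error. Section~\ref{sec:cert} proves the one-sided estimate and the certificate, and Section~\ref{sec:disc} discusses their scope. The example is in Appendix~\ref{app:example}.

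\medskip
\noindent\textbf{Notation.}
\begin{itemize}
\item We work on $\T^d=\R^d/\mathbb Z^d$ with $d\in\{2,3\}$, whose diameter is less than $1$. Functions on $\T^d$ are identified with periodic functions on $\R^d$.
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the norm of $L^p(\T^d)$, and $W_p$ is the Wasserstein distance of order $p$.
\item $\E$ is the expectation over the initial sample. The positive constants $c,C$ may change from line to line. They depend only on $d$, $T$ and the constant $L$ of Section~\ref{sec:ass}.
\end{itemize}

\section{Problem formulation}\label{sec:form}

\subsection{Exact and learned flows}

As in \cite{KSKL}, let $\tilde f\in C^1([0,T];W^{2,\infty}(\T^d))$ be a curve of positive probability densities solving \eqref{eq:landau}. Let $T_t$ be the flow of $U[\tilde s_t,\tilde f_t]$, so that $\tilde f_t=T_t\#\tilde f_0$.

Draw $V_1,\dots,V_N$ independently from $\tilde f_0$. The method produces a score $s_t=s_\theta(\cdot,t)$ and absolutely continuous trajectories $\hat v^{(i)}_t=\Phi_\xi(V_i,t)$ with $\hat v_0^{(i)}=V_i$. The network architecture plays no role below. Set
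\[
f^N_t:=\frac1N\sum_{i=1}^N\delta_{\hat v^{(i)}_t}.
\]

\subsection{The two losses}

The physics residual and its mean square are
\[
\rho^{(i)}_t:=\partial_t\hat v^{(i)}_t-U[s_t,f^N_t](\hat v^{(i)}_t),
\qquad
\dph(t)^2:=\frac1N\sum_{i=1}^N|\rho^{(i)}_t|^2 .
\]
The excess risk relative to a class $\G$ of vector fields is
\begin{equation}\label{eq:excess}
\Ex(t):=\int h[s_t]\,\dd f^N_t-\inf_{g\in\G}\int h[g]\,\dd f^N_t,
\qquad
h[g]:=|g|^2+2\,\diver g .
\end{equation}
For a Lipschitz field $g$, the function $h[g]$ is defined almost everywhere. When it has a Lipschitz representative, we always use that one.

\section{Stability of the Coupled Flows}\label{sec:stab}

\subsection{Assumptions}\label{sec:ass}

The first three assumptions are those of \cite{KSKL}, with the regularity constants collected into one number $L\ge1$.

\begin{assumption}[Regularity]\label{ass:reg}
The matrix $A(z)$ is symmetric with $0\preceq A(z)\preceq LI$. The functions $A$, $s_t$ and $\tilde s_t$ are $L$-Lipschitz on $\T^d$ for all $t\in[0,T]$.
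\end{assumption}

\begin{assumption}[Sampling]\label{ass:mc}
For all $t\in[0,T]$, $\E\,W_1(T_t\#f^N_0,\tilde f_t)\le C_{\mathrm{mc}}(t)N^{-1/2}$, where $C_{\mathrm{mc}}$ is a given function that does not depend on $N$.
\end{assumption}

\begin{assumption}[Small losses]\label{ass:small}
The numbers $\eph,\esc\ge0$ satisfy
\[
\int_0^T\E\,\dph(t)^2\,\dd t\le\eph,
\qquad
\int_0^T\E\,\Ex(t)\,\dd t\le\esc .
\]
\end{assumption}

The gradient $\tilde s_t$ has mean zero on $\T^d$, and $\log\tilde f_t$ vanishes somewhere. Assumption~\ref{ass:reg} therefore gives
\begin{equation}\label{eq:density}
\|\tilde s_t\|_\infty\le C,\qquad c\le\tilde f_t\le C,\qquad\|\nabla\tilde f_t\|_\infty\le C .
\end{equation}

The next assumption is an alternative to Assumption~\ref{ass:mc}. It is not needed for the theorem as stated in \cite{KSKL}.

\begin{assumption}[Comparison class and kernel]\label{ass:class}
\leavevmode
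\begin{enumerate}
\item[(i)] The function $h[s_t]$ is $L$-Lipschitz for all $t\in[0,T]$, and $\G$ contains every Lipschitz field $g$ for which $h[g]$ is $2L$-Lipschitz.
\item[(ii)] $\int_{\T^d}A(z)\,\dd z\succeq L^{-1}I$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:class}
The class $\G$ is not defined in \cite{KSKL}. The proof there uses that $\tilde s_t\in\G$ and that $h[s_t]$ and $h[\tilde s_t]$ are Lipschitz. Part (i) uses this Lipschitz condition to specify the class, leaving a margin around $s_t$.

Part (ii) holds, for large $L$, for every nonzero truncated or mollified Landau kernel. Indeed, for $\eta\ne0$ the quantity $|z|^2|\eta|^2-(z\cdot\eta)^2$ is positive off the line $\R\eta$, and mollification preserves $\int A$. No pointwise coercivity of $A$ is required.
\end{remark}

\subsection{Weighted Trajectory Error}

Fix the sample. Choose a uniform random index $\iota\in\{1,\dots,N\}$ and a point $Y_0\sim\tilde f_0$ so that $(V_\iota,Y_0)$ is an optimal coupling for $W_2(f_0^N,\tilde f_0)$. Write $\av{\cdot}$ for the average over $(\iota,Y_0)$, and put
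\[
X_t:=\hat v_t^{(\iota)},\qquad Y_t:=T_t(Y_0),\qquad e_t:=X_t-Y_t,\qquad D(t):=\av{|e_t|^2}.
\]
The paths are lifted continuously to $\R^d$, with $|e_0|$ equal to the torus distance. Since $X_t\sim f_t^N$ and $Y_t\sim\tilde f_t$,
\begin{equation}\label{eq:coupling}
W_2(f^N_t,\tilde f_t)^2\le D(t),\qquad\text{with equality at }t=0.
\end{equation}
Define the score error, the diffusion matrix and the weighted error by
\[
u_t:=s_t-\tilde s_t,\qquad a_t:=A*\tilde f_t,\qquad Q(t):=\av{e_t\cdot a_t(Y_t)^{-1}e_t}.
\]
We omit $t$ when it is fixed.

\begin{lem}[Evolution of the weighted error]\label{lem:evol}
Under Assumptions~\ref{ass:reg} and \ref{ass:class}(ii), we have $cD\le Q\le CD$. Moreover, $Q$ is absolutely continuous and, for almost every $t$,
\[
Q'\le-2\av{e\cdot u(Y)}+CD^{1/2}\|A*(u\tilde f)\|_\infty+C\bigl(D+\dph^2\bigr).
\]
\end{lem}

\begin{proof}
By \eqref{eq:density} and Assumption~\ref{ass:class}(ii), $cI\preceq a\preceq CI$, which proves the first claim. The exact characteristics have bounded speed. Hence $a_t(Y_t)=\int A(Y_t-T_t(v))\tilde f_0(v)\,\dd v$ is $C$-Lipschitz in $t$, and so is its inverse.

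The integrand $A(v-v^*)(s(v)-s(v^*))$ is $C$-Lipschitz in $(v,v^*)$, so
\[
\bigl|U[s,f^N](X)-U[s,\tilde f](Y)\bigr|\le C\bigl(|e|+D^{1/2}\bigr).
\]
Since $U$ is linear in the score,
\[
\partial_te=-a(Y)u(Y)+\bigl(A*(u\tilde f)\bigr)(Y)+\rho^{(\iota)}+O\bigl(|e|+D^{1/2}\bigr).
\]
Insert this in $Q'\le2\av{e\cdot a(Y)^{-1}\partial_te}+CD$ and use the Cauchy--Schwarz inequality.
\end{proof}

\section{Accuracy Certification from the Losses}\label{sec:cert}

\subsection{One-Sided Control of the Score Error}

The next lemma concerns one fixed time. It is the only place where score matching enters.

\begin{lem}[One-sided estimate]\label{lem:onesided}
Under Assumptions~\ref{ass:reg} and \ref{ass:class}(i), we have $\Ex\ge0$ and
\[
\av{e\cdot u(Y)}\ge c\,\|A*(u\tilde f)\|_\infty^2-C\bigl(D+\Ex\bigr).
\]
\end{lem}

\begin{proof}
Taking $g=s$ in \eqref{eq:excess} gives $\Ex\ge0$. Taking $g=0$ gives $\Ex\ge\min|s|^2-2dL$, so $\|s\|_\infty^2\le C(1+\Ex)$. If $\Ex\ge1$, then $\|u\|_\infty^2\le C\Ex$ and the claim follows from the Cauchy--Schwarz inequality. We may thus assume $\|s\|_\infty\le C$. Then $\diver s=(h[s]-|s|^2)/2$ is bounded by $C$ in $W^{1,\infty}$.

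\smallskip
\emph{Decomposition.}
Let $P=\nabla\Delta^{-1}$, so that $\diver P\varphi=\varphi$ whenever $\varphi$ has mean zero. This operator is convolution with the gradient of the Green function of $\T^d$, which is integrable. It is therefore bounded on $L^2$ and on $W^{1,\infty}$. Write
\[
u=\nabla w+b,\qquad b:=s-P(\diver s),\qquad \nabla w=P(\diver s)-\tilde s .
\]
Fix the additive constant in $w$ by requiring $\int w\exp(w)\tilde f=0$; in particular, $w$ vanishes somewhere. Put $\mu:=\exp(w)\tilde f$ and $j:=P(\mu w)$. Then $w$, $\nabla w$, $b$, $\mu$, $1/\mu$ and $j$ are bounded by $C$ in $W^{1,\infty}$, and
\[
s=\nabla\log\mu+b,\qquad\diver b=0,\qquad\diver j=\mu w,\qquad\|j\|_2\le C\|w\|_2 .
\]

\smallskip
\emph{The competitor.}
For $0<\tau\le1$, let $g:=s+(\tau^2j-\tau b)/\mu$. Every Lipschitz field $J$ satisfies $\diver(J/\mu)+s\cdot J/\mu=(\diver J+b\cdot J)/\mu$. Hence
\begin{equation}\label{eq:competitor}
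h[g]-h[s]=2\tau^2w+\frac{2\tau^2\,b\cdot j-2\tau|b|^2}{\mu}+\frac{|\tau^2j-\tau b|^2}{\mu^2}.
\end{equation}
The right-hand side is $C\tau$-Lipschitz, so $g\in\G$ for $\tau\le c$. Integrate \eqref{eq:competitor} against $f^N$ and use $2\tau^2b\cdot j\le\tau|b|^2+\tau^3|j|^2$. For $\tau\le c$ this gives
\[
-\Ex\le2\tau^2\av{w(X)}-c\tau\av{|b(X)|^2}+C\tau^3\av{|j(X)|^2}.
\]
The fields $b$ and $j$ are $C$-Lipschitz and $Y\sim\tilde f$, so \eqref{eq:density} yields
\[
\av{|b(X)|^2}\ge c\|b\|_2^2-CD,\qquad\av{|j(X)|^2}\le C\|w\|_2^2+CD .
\]
The normalization of $w$ also gives $-\av{w(Y)}=\int w\,(\exp(w)-1)\tilde f\ge c\|w\|_2^2$. Altogether,
\begin{equation}\label{eq:potential}
\av{w(X)-w(Y)}\ge(c-C\tau)\|w\|_2^2+c\tau^{-1}\|b\|_2^2-C\tau^{-2}\bigl(D+\Ex\bigr).
\end{equation}
Fix $\tau$, depending only on $d$ and $L$, so that the first coefficient is positive.

\smallskip
\emph{Conclusion.}
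Taylor's formula gives $e\cdot\nabla w(Y)\ge w(X)-w(Y)-C|e|^2$. Also $\av{e\cdot b(Y)}\ge-CD^{1/2}\|b\|_2$. By \eqref{eq:potential} and Young's inequality,
\[
\av{e\cdot u(Y)}\ge c\bigl(\|w\|_2^2+\|b\|_2^2\bigr)-C\bigl(D+\Ex\bigr).
\]
Finally, $v^*\mapsto A(v-v^*)\tilde f(v^*)$ is bounded by $C$ in $W^{1,\infty}$. Integrating the term $\nabla w$ by parts gives $\|A*(u\tilde f)\|_\infty\le C(\|w\|_2+\|b\|_2)$, and the lemma follows.
\end{proof}

\subsection{Pathwise Certificate}

The two lemmas combine into a linear differential inequality.

\begin{thm}[Pathwise certificate in $W_2$]\label{thm:path}
Under Assumptions~\ref{ass:reg} and \ref{ass:class}, for every $N$ and every sample,
\[
\sup_{t\le T}W_2(f^N_t,\tilde f_t)^2\le C\Bigl(W_2(f^N_0,\tilde f_0)^2+\int_0^T\bigl(\Ex(t)+\dph(t)^2\bigr)\,\dd t\Bigr).
\]
\end{thm}

\begin{proof}
Let $M:=\|A*(u\tilde f)\|_\infty$. By Lemmas~\ref{lem:evol} and \ref{lem:onesided},
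\[
Q'\le-cM^2+CD^{1/2}M+C\bigl(D+\Ex+\dph^2\bigr)\le C\bigl(Q+\Ex+\dph^2\bigr).
\]
Apply Gr\"onwall's inequality, then $cD\le Q\le CD$ and \eqref{eq:coupling}.
\end{proof}

\subsection{The Certificate in $W_1$}

We quote two standard facts about the empirical measure $\nu^N$ of $N$ independent samples from a law $\nu$. Both are applied at time zero only.
\begin{itemize}
\item If $\nu$ is uniform on $[0,1]^2$, then, with a universal $c>0$,
\begin{equation}\label{eq:AKT}
\E\,W_1(\nu^N,\nu)\ge c\,(\log N/N)^{1/2}.
\end{equation}
This is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}; see also \cite[Section~1.2]{FG}.
\item If $\nu$ is any law on $[0,1]^d$ and $d\le3$, then, with a universal $C$,
\begin{equation}\label{eq:FG}
\E\,W_2(\nu^N,\nu)^2\le CN^{-1/2}.
\end{equation}
This is the case $p=2$, $q=5$ of Fournier and Guillin \cite[Theorem~1]{FG}.
\end{itemize}

\begin{thm}[Master certificate]\label{thm:master}
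Let Assumptions~\ref{ass:reg} and \ref{ass:small} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:mc}, the bound \eqref{eq:master} holds with a constant depending only on $L$ and $C_{\mathrm{mc}}(0)$.
\item[(b)] Under Assumption~\ref{ass:class} instead, \eqref{eq:master} holds for every $N$ with a constant depending only on $d$, $T$ and $L$. In fact,
\begin{equation}\label{eq:strong}
\E\sup_{t\le T}W_2(f^N_t,\tilde f_t)^2\le C\bigl(\esc+\eph+N^{-1/2}\bigr).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(a) Regard $\tilde f_0$ as a law on $[0,1)^d$. Let $F_1(v)$ be the distribution function of the first coordinate, evaluated at $v_1$. Let $F_2(v)$ be the conditional distribution function of the second coordinate given $v_1$, evaluated at $v_2$. By \eqref{eq:density}, the map $v\mapsto\bigl(2\operatorname{dist}(F_k(v),\mathbb Z)\bigr)_{k=1,2}$ is $C$-Lipschitz from $\T^d$ to $[0,1]^2$. It sends $\tilde f_0$ to the uniform law. Hence \eqref{eq:AKT} and Assumption~\ref{ass:mc} give
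\[
c\,(\log N/N)^{1/2}\le\E\,W_1(f^N_0,\tilde f_0)\le C_{\mathrm{mc}}(0)N^{-1/2}.
\]
Thus $N\le N_0:=\exp(C\,C_{\mathrm{mc}}(0)^2)$. It follows that $W_1(f_t^N,\tilde f_t)\le1\le N_0^{1/4}N^{-1/4}$, which implies \eqref{eq:master}.

(b) Take expectations in Theorem~\ref{thm:path}. The torus distance is at most the Euclidean distance on $[0,1)^d$, so \eqref{eq:FG} and Assumption~\ref{ass:small} give \eqref{eq:strong}. Since $\E W_1\le(\E W_2^2)^{1/2}$, this implies \eqref{eq:master}.
\end{proof}

\begin{remark}[The constant in part (a)]
The proof in \cite{KSKL} also absorbs $C_{\mathrm{mc}}$ into $C(T)$. By Proposition~\ref{prop:example}, this dependence cannot be removed. If Assumption~\ref{ass:mc} is required for all $N$ at once, the proof of (a) shows that it is never satisfied.
\end{remark}

\begin{remark}[Part (b) is not vacuous]
Suppose $h[\tilde s_t]$ is $L$-Lipschitz, let $\G$ be exactly the class described in Assumption~\ref{ass:class}(i), and use the exact score and flow. Integration by parts gives Hyv\"arinen's identity
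\[
\int\bigl(h[g]-h[\tilde s_t]\bigr)\tilde f_t=\int|g-\tilde s_t|^2\tilde f_t\ge0 .
\]
Hence $\Ex(t)\le3L\,W_1(f_t^N,\tilde f_t)$, and also $\dph(t)\le C\,W_1(f_t^N,\tilde f_t)$. By \eqref{eq:FG}, we can take $\esc$ and $\eph$ tending to zero as $N\to\infty$.
\end{remark}

\section{Discussion}\label{sec:disc}

Part (a) of Theorem~\ref{thm:master} establishes the statement of \cite{KSKL} in full, but it says nothing about convergence as $N\to\infty$. Part (b) does. It needs no $L^2$ bound on the score error, no comparison of empirical with population losses, and no auxiliary particle system. Since Theorem~\ref{thm:path} is pathwise, the networks may depend on the sample.

The hypotheses of the two parts are not comparable. Part (b) excludes abstract kernels whose matrices $A(z)$ share a null vector; no nonzero regularized Landau kernel is of this kind. It also measures the excess risk against a smoothness class. Near-optimality within a fixed network architecture does not by itself make that excess risk small.

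\appendix
\section{Why the comparison class must be specified}\label{app:example}

This appendix is not used in the proofs above. It shows that the properties listed at the start of Remark~\ref{rem:class} cannot replace Assumption~\ref{ass:class}(i).

\begin{prop}\label{prop:example}
There is a sequence of examples, with $T=1$ and a fixed $L$, such that:
\begin{itemize}
\item Assumptions~\ref{ass:reg}, \ref{ass:small} and \ref{ass:class}(ii) hold;
\item $s_t,\tilde s_t\in\G$, and $h[g]$ is $L$-Lipschitz for every $g\in\G$;
\item $\E\,W_1(f^N_1,\tilde f_1)\big/(\esc+\eph+N^{-1/2})^{1/2}\to\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Take $A(z)=\chi(|z|)(|z|^2I-z\otimes z)$, extended periodically, with $\chi\in C_c^\infty(0,\frac12)$ nonnegative and nonzero. Take the stationary solution $\tilde f_t\equiv1$, whose score is $0$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors and let $\sigma(v):=\sin(2\pi v_1)\mathbf e_1$. Reflecting the coordinates of $z$ shows that
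\[
U[\sigma,1]=-\kappa\sigma,\qquad\kappa:=\int A_{11}(z)(1-\cos2\pi z_1)\,\dd z>0 .
\]
For a small fixed $\beta>0$ and a large integer $n$, define
\begin{align*}
s(v)&:=\frac\beta n\,\sigma(v)-\frac{1}{n^4}\sin(2\pi n^2v_2)\,\mathbf e_2,\qquad\G:=\{0,s\},\\
\Phi(v,t)&:=v-\frac{\kappa\beta t}{n}\,\sigma(v)-\frac{\min(nt,1)}{2\pi n^2}\sin(2\pi n^2v_2)\,\mathbf e_2 .
\end{align*}
Use $s_t=s$ and $\hat v_t^{(i)}=\Phi(V_i,t)$. The field $s$ is bounded in $C^2$ uniformly in $n$, so one $L$ serves for all $n$. Constants below may depend on $\chi$ and $\beta$.

\smallskip
\emph{Excess risk.}
We have
\[
h[s]=|s|^2+\frac{4\pi\beta}{n}\cos2\pi v_1-\frac{4\pi}{n^2}\cos2\pi n^2v_2 .
\]
Let $Z=\Phi(V,t)$ with $V$ uniform. Taylor's formula gives
\begin{equation}\label{eq:mode}
\E\cos2\pi Z_1=\pi\kappa\beta t/n+O(n^{-2}),
\end{equation}
so $\E\,h[s](Z)\le Cn^{-2}$ for all $t$. For $t\ge1/n$,
\[
\E\cos2\pi n^2Z_2=\frac1{2\pi}\int_0^{2\pi}\cos(x-\sin x)\,\dd x=\frac1{2\pi}\int_0^{2\pi}\sin x\,\sin(\sin x)\,\dd x=:m>0 .
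\]
At these times $\E\,h[s](Z)\le n^{-2}\bigl((1+4\pi^2\kappa)\beta^2-4\pi m\bigr)+O(n^{-3})$, which is negative for small $\beta$ and large $n$. Now $\Ex(t)$ is the positive part of $\int h[s]\,\dd f^N_t$. By the law of large numbers and dominated convergence, we may take $\esc=Cn^{-3}$ once $N$ is large in terms of $n$.

\smallskip
\emph{Residual.}
Every particle moves by $O(1/n)$, so
\[
U[s,f^N_t](\hat v^{(i)}_t)=-\frac{\kappa\beta}{n}\,\sigma(V_i)+O\bigl(n^{-2}+W_1(f^N_0,\tilde f_0)\bigr).
\]
Hence $|\rho_t^{(i)}|\le C\bigl(n^{-2}+W_1(f^N_0,\tilde f_0)+n^{-1}\mathbf 1_{\{t\le1/n\}}\bigr)$. We may take $\eph=Cn^{-3}$ for large $N$.

\smallskip
\emph{Error.}
Testing against $\cos2\pi v_1$ and using \eqref{eq:mode} gives $\E\,W_1(f_1^N,\tilde f_1)\ge c/n$. For large $N$, however, $(\esc+\eph+N^{-1/2})^{1/2}\le Cn^{-3/2}$. Let $n\to\infty$.
\end{proof}

\end{document}
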